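# Minibatch Entropic Riemannian Optimal Transport: Exact Couplings, Sharp Bias and Dimension-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Riemannian neural optimal transport is trained with a minibatch objective in which the soft $c$-transform is computed from $B$ target samples. This estimate is biased, and guarantees for the population objective do not say what training computes. We show that the minibatch objective is dual to a different transport problem, in which each source point selects one of $B$ independent target samples. For every $B\ge2$, its maximizer yields a coupling with exactly the prescribed marginals. For arbitrary compactly supported marginals on any complete manifold of dimension $p\ge2$, we prove that its optimal value exceeds the entropic cost by at most a constant times $\min\{B^{-2/p},\varepsilon^{1-p/2}/B\}$, uniformly as the regularization $\varepsilon$ vanishes. Every pair of marginals with bounded densities attains this order. For such pairs, the learned and entropic couplings merge in total variation when $B\varepsilon^{p/2}\to\infty$ and become singular when $B\varepsilon^{p/2}\to0$. No assumption is made on the curvature, the cut locus or the transport map. We then show that a finite batch removes the usual obstacles to learning. With $n$ source samples, the output marginal generalizes at the optimal rate $\sqrt{B/n}$, uniformly over all potentials and with a universal constant. An explicit network on landmark distances learns the coupling in total variation with a number of distance evaluations polynomial in $B$, the inverse accuracy and $\log(1/\varepsilon)$, and independent of the dimension.

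## 1 Introduction

Optimal transport (OT) between distributions of directions, rotations, poses or covariance matrices is naturally posed on a Riemannian manifold. Neural solvers for this problem aim at *amortization*: one potential is trained and then applied to new source points. Riemannian Neural OT [2] achieves this with an inner minimization for each query. Micheli, Sapora, Monod and Bhatt [1] remove the inner problem by entropic regularization. Their method, Entropic RNOT, replaces it with a log-sum-exp over a minibatch of $B$ target samples.

The theory in [1] concerns a different objective from the one that is trained. It shows that, at fixed regularization $\varepsilon>0$, the hypothesis class contains approximate maximizers of the *population* semidual. The logarithm of a sample mean is biased, so minibatch training has its own maximizer. That maximizer, the effect of finite data and the regime $\varepsilon\downarrow0$ are left untreated.

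Other solvers regard this bias as an error to be avoided. They enlarge the inner sample [3], run a Markov chain [4], or learn a second function [5, 6]. A separate line of work solves a new transport problem on each sample. It includes minibatch OT [7, 8] and the statistical theory of entropic OT [9, 10]. In Entropic RNOT, one potential is shared by all batches, which leads to different behavior.

We analyze the minibatch objective itself and find that the batch size acts as a second regularizer. It preserves both marginals, its bias can be determined up to constants on every manifold, and it controls the difficulty of learning. We are not aware of earlier results of this kind for the minibatch semidual.

Several ingredients come from elsewhere. Selection among random candidates is sampling importance resampling, and the sample size needed for importance sampling was determined in [11]. Selection under a marginal constraint appears in output-constrained source coding [12]. Adjusting scores to match choice frequencies is classical in demand estimation [13]. Our proofs use the InfoNCE inequality [14], Minty's change of variables as applied to transport in [15, 16], and matching along a space-filling curve [17]. The generalization argument is related to work on market-clearing prices for finitely many goods [18]. The training procedure applies recursive regularization [19, 20] in function space, where transport potentials were previously learned from sample streams in [6, 21].

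*The paper makes three contributions.* First, we identify the coupling computed by minibatch training and show that its marginals are exact. Second, as our main result, we determine its bias jointly in $B$ and $\varepsilon$, including the vanishing-regularization regime, and locate the critical batch size. Third, we prove stability and generalization bounds for this coupling that involve neither the dimension nor $\varepsilon$, and give a polynomial-time algorithm that learns it.

## 2 Background

This section fixes notation. The standard results that we use are stated in Appendix A.

Let $\mathcal M$ be a connected, complete, smooth Riemannian manifold without boundary, of dimension $p\ge2$, with distance $d$. Fix a compact set $K\subset\mathcal M$ with at least two points and probability measures $\mu,\nu$ on $K$. Set
$$
c(x,y):=\tfrac12d(x,y)^2,\qquad D:=\max_{K\times K}c .
$$
We write $\Pi(\mu,\nu)$ for the set of couplings, $I(\pi):=\mathrm{KL}(\pi\,\|\,\mu\otimes\nu)$, and $\|P-Q\|_{\rm TV}:=\sup_A|P(A)-Q(A)|$. A *potential* is a real-valued Borel function $g\in L^2(\nu)$. For $\varepsilon>0$, put
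$$
w_g(x,y):=\exp\Big(\frac{g(y)-c(x,y)}{\varepsilon}\Big).
$$

**Entropic OT and Gibbs Plans.** For $\varepsilon\ge0$, let
$$
\mathrm{OT}_\varepsilon:=\min_{\pi\in\Pi(\mu,\nu)}\Big\{\int c\,d\pi+\varepsilon I(\pi)\Big\},
$$
where the second term is absent if $\varepsilon=0$. From now on $\varepsilon>0$. The Gibbs plan $\Gamma_g$ of a bounded potential has density $w_g(x,y)/\int w_g(x,\cdot)\,d\nu$ with respect to $\mu\otimes\nu$.

The entropic problem has a unique minimizer $\pi^\star_\varepsilon$, which is the Gibbs plan of a bounded potential $g_\varepsilon^\star$ [22, Section 4]. We denote its density by $r_\varepsilon$. With
$$
f^\star_\varepsilon(x):=-\varepsilon\log\int w_{g^\star_\varepsilon}(x,\cdot)\,d\nu,\qquad x\in\mathcal M,
$$
one has $\varepsilon\log r_\varepsilon=f_\varepsilon^\star+g_\varepsilon^\star-c$ and $\mathrm{OT}_\varepsilon=\int f^\star_\varepsilon d\mu+\int g^\star_\varepsilon d\nu$. Consequently,
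$$
\int c\,d\pi+\varepsilon I(\pi)=\mathrm{OT}_\varepsilon+\varepsilon\,\mathrm{KL}(\pi\,\|\,\pi_\varepsilon^\star),\qquad\pi\in\Pi(\mu,\nu).\tag{1}
$$

**The Minibatch Objective.** Fix an integer $B\ge2$. Let $X\sim\mu$ and $Y_1,\dots,Y_B\sim\nu$ be independent. The stochastic objective of [1, Section 3] has expectation
$$
\mathcal J_B(g):=\int g\,d\nu-\varepsilon\,\mathbb E\log\Big(\frac1B\sum_{j=1}^Bw_g(X,Y_j)\Big).\tag{2}
$$
The per-batch centering used there cancels between the two terms. We omit the dependence on $\varepsilon$ from the notation for all finite-batch objects.

## 3 Transport by Selection from a Minibatch

We now describe the transport problem to which (2) is dual.

**Selection Rules.** A *selection rule* is a Borel map $q$ from $K\times K^B$ to probability vectors on $\{1,\dots,B\}$. It draws an index $J\sim q(X,Y_1,\dots,Y_B)$ and outputs $Y_J$. Its plan $\pi[q]$ is the law of $(X,Y_J)$. The rule is *exact* if $Y_J\sim\nu$. Define
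$$
\mathcal C(q):=\mathbb E\,c(X,Y_J)+\varepsilon\,\mathbb E\sum_jq_j\log(Bq_j),\qquad V_B:=\inf_{q\text{ exact}}\mathcal C(q).
$$
A union bound over $j$, and data processing against the uniform rule, give
$$
\pi[q]\le B\,\mu\otimes\nu,\qquad I(\pi[q])\le\mathbb E\sum_jq_j\log(Bq_j)\le\log B.\tag{3}
$$

**Transport Objects Induced by a Potential.** A potential defines the softmax rule
$$
s^g_j:=\frac{w_g(X,Y_j)}{\sum_{l=1}^Bw_g(X,Y_l)}.
$$
These are the conditional weights that Entropic RNOT forms on a target batch. Sampling from them requires no optimization. The plan $\pi_g:=\pi[s^g]$ has density
$$
\psi_g(x,y):=B\,\mathbb E\,\frac{w_g(x,y)}{w_g(x,y)+\sum_{j=2}^Bw_g(x,Y_j)}\tag{4}
$$
with respect to $\mu\otimes\nu$. Its first marginal is $\mu$. Its second marginal is $\nu_g:=\rho_g\nu$, where $\rho_g(y):=\int\psi_g(x,y)\,d\mu(x)$.

**A Residual Network on Landmark Distances.** Let $\sigma(t):=1/(1+e^{-t})$ and $b_g:=\varepsilon\log\sum_{j=2}^Bw_g(X,Y_j)$. The random function
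$$
\widehat\rho_g(y):=B\,\sigma\Big(\frac{g(y)-\frac12d(X,y)^2-b_g}{\varepsilon}\Big)\tag{5}
$$
has mean $\rho_g(y)$ at every $y$. The gradient of $\mathcal J_B$ in $L^2(\nu)$ is $1-\rho_g$. A stochastic gradient step therefore adds one sigmoid unit, which reads the distance to the new landmark $X$. Algorithm 1 in Appendix B organizes these steps into stages. Its output is a landmark-distance pullback network in the sense of [1].

## 4 Theoretical Guarantees

We first identify the maximizer of (2), then compare it with the entropic solution, and finally show how it can be learned. All proofs are in Appendix C. Constants denoted by $C$ depend only on $(\mathcal M,K)$ and, where it is assumed, on the density bound $\Lambda$. Constants denoted by $C_0$ are universal.

**Identifying the Learned Coupling.** The bias of the objective causes no error in the marginals, provided that sampling and training use the same batch size.

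**Theorem 4.1 (Exactness at Every Batch Size).** *The functional $\mathcal J_B$ has a maximizer $g_B^\star$, unique $\nu$-almost everywhere up to an additive constant. It can be chosen continuous on $K$, with $\int g_B^\star d\nu=0$, oscillation at most $D$, and $\rho_{g^\star_B}\equiv1$ on $K$. In particular,*
$$
\pi_B^\star:=\pi_{g_B^\star}\in\Pi(\mu,\nu).
$$
*Moreover, $\max\mathcal J_B=V_B=\mathcal C(s^{g^\star_B})$, and for every potential $g$,*
$$
\varepsilon\,\mathrm{KL}(\pi_B^\star\,\|\,\pi_g)\le V_B-\mathcal J_B(g),\qquad
\varepsilon\,\mathrm{KL}(\pi_B^\star\,\|\,\pi^\star_\varepsilon)\le V_B-\mathrm{OT}_\varepsilon.\tag{6}
$$

We always use this representative of $g_B^\star$. The hypothesis class of [1] is uniformly dense in the centered continuous functions on $\operatorname{spt}\nu$, and $\mathcal J_B$ is Lipschitz in the uniform norm. By (6), every maximizing sequence in that class has $\pi_g\to\pi_B^\star$ in total variation.

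**The Bias and the Critical Batch Size.** Our main result determines the gap $V_B-\mathrm{OT}_\varepsilon$.

**Theorem 4.2 (Sharp Bias of Minibatch Training).**

*(i) For all $\mu,\nu$ on $K$, all $B\ge2$ and all $\varepsilon\in(0,1]$,*
$$
0\le V_B-\mathrm{OT}_\varepsilon\le C\min\Big\{B^{-2/p},\frac{\varepsilon^{1-p/2}}{B}\Big\},\tag{7}
$$
$$
0\le\int c\,d\pi_B^\star-\mathrm{OT}_0\le CB^{-2/p}+\varepsilon\log B.\tag{8}
$$

*(ii) Suppose that $\mu,\nu\le\Lambda\,\mathrm{vol}_{\mathcal M}$. There is $\varepsilon_0=\varepsilon_0(\mathcal M,K,\Lambda)>0$ such that, for all $B\ge2$ and $\varepsilon\in(0,\varepsilon_0]$,*
$$
V_B-\mathrm{OT}_\varepsilon\ge C^{-1}\min\Big\{B^{-2/p},\frac{\varepsilon^{1-p/2}}{B}\Big\}.
$$

Since $\mathrm{OT}_\varepsilon\to\mathrm{OT}_0$ [22, Section 5], (7) shows that every weak limit point of $\pi_B^\star$ is an optimal plan when $\varepsilon\to0$ and $B\to\infty$, at any relative speed.

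Solving a new problem on each batch cannot match (8) in low dimension. If $\mu=\nu$ consists of two equal atoms, the expected batch OT plan of [7, 8] has excess cost of order $B^{-1/2}$. As $\varepsilon\downarrow0$, (8) gives $B^{-1}$ on $\mathbb S^2$ and $\mathbb H^2$, and $B^{-2/3}$ on $\mathrm{SO}(3)$, for all compactly supported marginals.

**Theorem 4.3 (Critical Batch Size).** *Let $\varepsilon\in(0,1]$ and $\lambda:=B\varepsilon^{p/2}$.*

*(i) For all $\mu,\nu$ on $K$,*
$$
\mathrm{KL}(\pi_B^\star\,\|\,\pi_\varepsilon^\star)\le\frac C\lambda,\qquad
\|\Gamma_{g_B^\star}-\pi_\varepsilon^\star\|_{\rm TV}\le\frac C{\sqrt\lambda}.
$$

*(ii) If $\mu,\nu\le\Lambda\,\mathrm{vol}_{\mathcal M}$, then every selection rule $q$ satisfies*
$$
\|\pi[q]-\pi_\varepsilon^\star\|_{\rm TV}\ge1-C\lambda^{1/(p+1)}.
$$

The second bound in (i) covers inference against the full target law, which is the plan studied in [1]. It is also shown in [1] that total variation controls the heat-smoothed surrogates and, on Cartan–Hadamard manifolds, the barycentric ones. Our total variation upper bounds therefore pass to both.

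**Stability and Out-of-Sample Generalization.** Let $\mu_n$ be the empirical measure of $n$ independent source samples. Let $\widehat\nu_g$ be the output law of $s^g$ when the source is $\mu_n$. The target $\nu$ is arbitrary; for example, it may be a dataset with far more than $n$ points.

**Theorem 4.4 (Stability and Generalization over All Potentials).**

*(i) For any two potentials $g,g'$,*
$$
\|\pi_g-\pi_{g'}\|_{\rm TV}^2\le4B\,\|\nu_g-\nu_{g'}\|_{\rm TV}.
$$

*(ii) There is a random variable $\Delta_n$ with*
$$
\sup_g\|\nu_g-\widehat\nu_g\|_{\rm TV}\le\Delta_n,\qquad\mathbb E\Delta_n\le C_0\sqrt{B/n}.
$$

*(iii) If $\widehat g$ maximizes (2) with $\mu_n$ in place of $\mu$, then under the true source $\mu$,*
$$
\|\nu_{\widehat g}-\nu\|_{\rm TV}\le\Delta_n,\qquad
\mathcal C(s^{\widehat g})\le V_B+D\Delta_n,\qquad
\|\pi_{\widehat g}-\pi_B^\star\|^2_{\rm TV}\le4B\Delta_n.
$$

Thus any network that nearly matches the target marginal on enough training sources is close to $\pi_B^\star$ on new ones. The number of sources needed does not depend on the network, the optimizer, the manifold or $\varepsilon$.

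**Training in Polynomial Time.** When both marginals are available only through samples, an explicit algorithm gives similar bounds.

**Theorem 4.5 (Dimension-Free Training).** *Let $m\ge1$, and set*
$$
\ell:=\max\{1,\lceil\log_2(D\sqrt{mB}/\varepsilon)\rceil\},\qquad n:=\ell m,\qquad\delta:=\sqrt{B/m}.
$$
*Algorithm 1 uses $n$ source samples, $n(B-1)$ target samples, and $O(n^2B)$ distance evaluations and scalar operations. It returns a network $\widehat g$ with $n$ sigmoid units such that*
$$
\big(\mathbb E\|\rho_{\widehat g}-1\|^2_{L^2(\nu)}\big)^{1/2}\le5\ell\delta,\qquad
\mathbb E\big(\mathcal C(s^{\widehat g})-V_B\big)_+\le20D\ell\delta,
$$
$$
\mathbb E\|\pi_{\widehat g}-\pi_B^\star\|_{\rm TV}^2\le13\min\{B,D/\varepsilon\}\,\ell\delta .
$$

Up to logarithmic factors, $B^3\alpha^{-4}$ steps therefore suffice to learn $\pi_B^\star$ within total variation $\alpha$. By Theorem 4.3, a batch size of order $\varepsilon^{-p/2}\alpha^{-2}$ then recovers the entropic coupling to the same accuracy.

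## 5 Examples in High Dimension

The first example shows that the statistical rate is optimal. The second identifies the learned coupling in a regime where the batch is too small to recover $\pi_\varepsilon^\star$.

### 5.1 Optimality of the Statistical Rate

**Proposition 5.1 (Minimax Lower Bound).** *Let $n\ge B\ge20$ and $k:=2\lfloor B/20\rfloor$. Let $K$ consist of $k$ orthonormal vectors in $\mathbb S^k$, let $\nu$ be uniform on $K$, and let $\varepsilon\le D/(100\log B)$. For every randomized procedure that maps $n$ source samples to a Markov kernel $Q$ on $K$, there is a source $\mu$ such that*
$$
\mathbb E\Big[\|\mu Q-\nu\|_{\rm TV}+\frac1D\Big(\int c\,d(\mu\otimes Q)-V_B\Big)_+\Big]\ge C_0^{-1}\sqrt{B/n}.
$$

As a function of the number of source samples, the joint guarantee on marginal and cost is thus optimal in Theorem 4.4, and optimal up to logarithms in Theorem 4.5.

### 5.2 Freezing on Product Manifolds

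**Proposition 5.2 (Freezing).** *Fix $\tau>0$, and let $\pi_\tau^\star$ be the entropic coupling of $\mu,\nu$ at regularization $\tau$. On $\mathcal M^k$, consider the marginals $\mu^{\otimes k},\nu^{\otimes k}$ and the batch size*
$$
B=\big\lceil\exp\big(kI(\pi^\star_\tau)+2k^{2/3}\big)\big\rceil .
$$
*Let $\pi^{(1)}$ be the law of the first source and target coordinates under $\pi_B^\star$. Then*
$$
\sup_{0<\varepsilon\le\tau}\mathrm{KL}(\pi^{(1)}\,\|\,\pi_\tau^\star)=O(k^{-1/3})\qquad(k\to\infty).
$$

Lowering $\varepsilon$ below $\tau$ therefore has asymptotically no effect on any single factor. This resembles the freezing transition of the random energy model [23].

## 6 Discussion and Limitations

Minibatch training solves a transport problem with exact marginals. At fixed $B$, that problem can be learned with a number of samples independent of the dimension. The curse of dimensionality enters through the bias, which Theorem 4.2 determines. In practice, the results suggest sampling with the batch size used in training and monitoring the output marginal, which certifies the whole coupling by Theorem 4.4(i).

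The lower bound in Theorem 4.3 concerns selection rules. It need not hold for the full Gibbs plan: if $\mu=\nu$ is uniform on a sphere, then $g_B^\star$ is constant and $\Gamma_{g_B^\star}=\pi^\star_\varepsilon$ for every $B$. We do not claim that the plan-level rates in Theorems 4.3–4.5 are optimal. Theorem 4.5 concerns a specific architecture trained on fresh samples, and it does not establish convergence of Adam on a fixed multilayer network. Finally, we assume compact supports, the geometric constants are not explicit, and we report no experiments.

## A Review of Standard Tools

### A.1 Probability and Convexity

Besides data processing and Pinsker's inequality $\|P-Q\|_{\rm TV}^2\le\frac12\mathrm{KL}(P\|Q)$, we use the following facts.

- **(F1) Donsker–Varadhan inequality.** For bounded measurable $\phi$, $\mathbb E_P\phi\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^\phi$.
- **(F2) Gumbel representation.** If $G_1,\dots,G_B$ are independent standard Gumbel variables, the maximizer of $a_j+\varepsilon G_j$ is almost surely unique and equals $j$ with probability proportional to $e^{a_j/\varepsilon}$.
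- **(F3) VC inequality** [24, Theorem 8.3.23]. For a countable class of sets of VC dimension at most $v$, the empirical measure of $n$ independent samples satisfies $\mathbb E\sup_S|P_n(S)-P(S)|\le C_0\sqrt{v/n}$.
- **(F4) Space-filling curves** [25]. There is a $1/p$-Hölder map from $[0,1]$ onto $[0,1]^p$.
- **(F5) Proximal maps** [26, Chapter 12]. Let $F$ be concave and continuously differentiable on a Hilbert space. For $\eta>0$, the equation $h=z+\eta\nabla F(h)$ has a unique solution $h=\operatorname{prox}_\eta(z)$. Both $\operatorname{prox}_\eta$ and $\operatorname{prox}_\eta-\mathrm{id}$ are $1$-Lipschitz.

### A.2 Semiconcavity of the Cost

Cover $K$ by the open unit balls $U_1$ of finitely many charts, each defined on a neighborhood of the closed coordinate ball $\overline U_3$ of radius $3$. We identify points with their coordinates. The next lemma is classical. We include its proof to show that it holds across the cut locus.

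**Lemma A.1 (Uniform supergradients).** *There is $L=L(\mathcal M,K)$ such that each chart admits a Borel map $\xi:\overline U_2\times K\to\mathbb R^p$ with $|\xi|\le L$ and*
$$
c(x',y)\le c(x,y)+\xi(x,y)\cdot(x'-x)+L|x'-x|^2,\tag{9}
$$
$$
d(y,y')\le L\,|\xi(x,y)-\xi(x,y')|\tag{10}
$$
*for all $x,x'\in\overline U_2$ and $y,y'\in K$.*

*Proof.* Choose a Borel map $v(x,y)\in T_x\mathcal M$ with $\exp_xv=y$ and $|v|=d(x,y)$. It exists because a continuous surjection between compact metric spaces has a Borel right inverse. Let $\xi$ be the coordinate expression of the covector dual to $-v$. It is bounded. Since the exponential map is Lipschitz on compact subsets of the tangent bundle, (10) holds.

Choose $r>0$ such that $2r$ is smaller than the injectivity radius on $\overline U_3$. Choose $t\in(0,1)$ with $t\,d(x,y)\le r$ on $\overline U_2\times K$, and put $z:=\exp_x(tv)$. The triangle and Cauchy–Schwarz inequalities give
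$$
c(x',y)\le\frac{c(x',z)}t+\frac{c(z,y)}{1-t},
$$
with equality at $x'=x$. On a neighborhood of $x$ of uniform size, the right side is smooth in $x'$ with uniformly bounded second derivatives. Its differential at $x$ is $\xi(x,y)$. Taylor's formula gives (9) on that neighborhood. Since $c$ and $\xi$ are bounded, enlarging $L$ gives (9) for the remaining $x'$. ∎

## B Algorithm

**Algorithm 1 (Training a residual network on landmark distances).**

*Input:* samplers for $\mu$ and $\nu$, the parameters $\varepsilon,B,m$, and $\ell$ as in Theorem 4.5.

1. Set $z_0:=0$ and $\eta_i:=2^{-i}D\sqrt{m/B}$.
2. For $i=0,\dots,\ell-1$:
   - Set $g_1:=z_i$.
   - For $t=1,\dots,m$, draw fresh $X,Y_2,\dots,Y_B$, form $\widehat\rho_{g_t}$ as in (5), and set
   $$
   g_{t+1}:=\Big(1-\frac1t\Big)g_t+\frac1t\big(z_i+\eta_i(1-\widehat\rho_{g_t})\big).
   $$
   - Set $z_{i+1}:=(z_i+g_{m+1})/2$.
3. Return $\widehat g:=z_\ell$.

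Each step stores one landmark $X$ and one scalar $b_{g_t}$. Evaluating the current function at a point replays the scalar recursion and costs $O(n)$. Each step makes $B-1$ such evaluations, so training costs $O(n^2B)$.

## C Proofs

### C.1 Proof of Theorem 4.1

We begin with an identity that relates any rule to any potential.

**Lemma C.1 (Gap identity).** *For every selection rule $q$, with selected index $J$, and every potential $g$,*
$$
\mathcal C(q)=\mathcal J_B(g)+\mathbb E\,g(Y_J)-\int g\,d\nu+\varepsilon\,\mathbb E\,\mathrm{KL}(q\,\|\,s^g).\tag{11}
$$

*Proof.* By definition,
$$
\varepsilon\log(Bs^g_j)=g(Y_j)-c(X,Y_j)-\varepsilon\log\Big(\frac1B\sum_lw_g(X,Y_l)\Big).
$$
Subtract this from $\varepsilon\log(Bq_j)$, multiply by $q_j$, sum over $j$ and take expectations. Each term on the right is bounded in absolute value by $D+\sum_l|g(Y_l)|$, so all terms are integrable. ∎

**Lemma C.2 (Existence of a balancing potential).** *There is $g\in C(K)$ with $\int g\,d\nu=0$, oscillation at most $D$, and $\rho_g\equiv1$ on $K$.*

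*Proof.* Let $\mathcal G$ be the set of $\nu$-centered functions on $K$ satisfying
$$
|g(y)-g(y')|\le\max_{x\in K}|c(x,y)-c(x,y')|.\tag{12}
$$
It is nonempty and convex, and it is compact in $C(K)$ by the Arzelà–Ascoli theorem. Its elements have oscillation at most $D$.

For $g\in\mathcal G$ and $y\in K$, the function
$$
t\longmapsto B\,\mathbb E\,\sigma\big((t-c(X,y)-b_g)/\varepsilon\big)
$$
increases strictly and continuously from $0$ to $B>1$. It equals $\rho_g(y)$ at $t=g(y)$. Let $Sg(y)$ be the point where it equals $1$. By monotonicity, $Sg$ satisfies (12). Since $|b_g-b_{g'}|\le\|g-g'\|_\infty$, monotonicity also gives $\|Sg-Sg'\|_\infty\le\|g-g'\|_\infty$.

Schauder's theorem, applied to $g\mapsto Sg-\int Sg\,d\nu$, gives $g\in\mathcal G$ and $a\in\mathbb R$ with $Sg=g+a$. If $a>0$, then $\rho_g<1$ everywhere. If $a<0$, then $\rho_g>1$ everywhere. Both contradict $\int\rho_g\,d\nu=1$. Hence $a=0$ and $\rho_g\equiv1$. ∎

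*Proof of Theorem 4.1.* Let $g_B^\star$ be given by Lemma C.2. The rule $s^\star:=s^{g_B^\star}$ is exact. By (11), $\mathcal C(q)\ge\mathcal J_B(g)$ for every exact $q$ and every $g$, with equality at $(s^\star,g_B^\star)$. This proves optimality of both, and it gives
$$
V_B-\mathcal J_B(g)=\varepsilon\,\mathbb E\,\mathrm{KL}(s^\star\,\|\,s^g).
$$
Data processing yields the first bound in (6). If $g$ is another maximizer, then $s^g=s^\star$ almost surely. Thus $(g-g_B^\star)(Y_1)=(g-g_B^\star)(Y_2)$ almost surely, and $g-g_B^\star$ is $\nu$-almost everywhere constant. Finally, (3) gives
$$
\int c\,d\pi_B^\star+\varepsilon I(\pi_B^\star)\le V_B.\tag{13}
$$
Together with (1), this is the second bound in (6). ∎

### C.2 Proof of Theorem 4.2(i)

We add to the batch one target that is correctly coupled to the source point, and then bound the effect of deleting it. For pairs $(x_i,y_i)_{i=0}^B$ in $K\times K$, write
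$$
s_{ij}:=\frac{w_g(x_i,y_j)}{\sum_{l=0}^Bw_g(x_i,y_l)},\qquad g:=g_B^\star.
$$

**Lemma C.3 (Adding a coupled target).** *Let $\gamma\in\Pi(\mu,\nu)$, and form $s_{ij}$ from independent pairs $(X_i,Y_i)\sim\gamma$. Then*
$$
V_B\le\int c\,d\gamma+\varepsilon\min\{I(\gamma),\log B\}-\varepsilon\,\mathbb E\log(1-s_{00}).
$$

*Proof.* We have $s_{00}=(1-s_{00})\,w_g(X_0,Y_0)/\sum_{j\ge1}w_g(X_0,Y_j)$. The vector $(X_0,Y_1,\dots,Y_B)$ has law $\mu\otimes\nu^{\otimes B}$. Hence
$$
\varepsilon\,\mathbb E\log(Bs_{00})=\mathcal J_B(g)-\int c\,d\gamma+\varepsilon\,\mathbb E\log(1-s_{00}).
$$
The left side is at most $\varepsilon\log B$. Under $\mu\otimes\nu^{\otimes(B+1)}$, the variable $s_{00}$ has mean $1/(B+1)$ by symmetry. Its actual inputs have law $\gamma\otimes\nu^{\otimes B}$, whose relative entropy with respect to that product is $I(\gamma)$. By (F1), the left side is also at most $\varepsilon I(\gamma)$. ∎

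The upper bound uses the geometry only through the next lemma.

**Lemma C.4 (Cost of a swap).** *There are $R_0=R_0(\mathcal M,K)$ and a map $\Phi:K\times K\to[0,R_0]^p$ such that*
$$
c(x,y')+c(x',y)-c(x,y)-c(x',y')\le|\Phi(x,y)-\Phi(x',y')|^2
$$
*for all $x,x',y,y'\in K$.*

*Proof.* Assign each $x\in K$ to a chart whose unit ball contains it. In that chart put $\zeta:=2Lx-\xi(x,y)$, and define $\zeta'$ from $(x',y')$ in the same way. If $x$ and $x'$ are assigned to the same chart, two applications of (9) bound the left side by
$$
(\zeta-\zeta')\cdot(x-x')\le\tfrac14|(x+\zeta)-(x'+\zeta')|^2.
$$
Let $\Phi(x,y)$ be $(x+\zeta)/2$ plus a translation that depends only on the chart. Each of the finitely many images is bounded. Choose the translations so that the images lie in the positive orthant at mutual distance at least $\sqrt{2D}$. The left side is always at most $2D$, so the inequality also holds for different charts. ∎

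**Lemma C.5 (Finite envelopes).** *For $\varepsilon\le1$, there is an integer $N\le C\varepsilon^{-p/2}$ with the following property. Let $A,A'\subset K$ be nonempty and compact. Let $w(x,y)=\alpha(x)\beta(y)e^{-c(x,y)/\varepsilon}$ on $A\times A'$, with $\alpha,\beta$ positive and continuous. Then there are $y^1,\dots,y^N\in A'$ such that*
$$
\max_{y\in A'}w(x,y)\le e\max_{k\le N}w(x,y^k)\qquad\text{for all }x\in A.
$$
*The same holds with the two variables exchanged.*

*Proof.* Partition $[0,R_0]^p$ into $N\le C\varepsilon^{-p/2}$ cells of diameter at most $\sqrt\varepsilon$. For each $x$, choose a maximizer $y(x)$ of $w(x,\cdot)$. For each cell that contains some $\Phi(x,y(x))$, choose one such point $x^k$ and put $y^k:=y(x^k)$. If $x$ belongs to the same cell as $x^k$, Lemma C.4 gives
$$
w(x,y(x))\,w(x^k,y^k)\le e\,w(x,y^k)\,w(x^k,y(x))\le e\,w(x,y^k)\,w(x^k,y^k).
$$
Divide by $w(x^k,y^k)$. The last assertion follows from the symmetry of $c$. ∎

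We can now bound the effect of deletion for every configuration of pairs.

**Lemma C.6 (Deleting the diagonal).** *Let $\varepsilon\le1$ and $T:=\min\{B,\varepsilon^{-p/2}\}$. For any $B+1$ pairs in $K\times K$,*
$$
-\varepsilon\sum_{i=0}^B\log(1-s_{ii})\le C\,T^{1-2/p}.
$$

*Proof.* The matrix $(s_{ij})$ has the form required by Lemma C.5. With the variables exchanged, that lemma gives rows $i_1,\dots,i_N$ such that $s_{jj}\le e\sum_ks_{i_kj}$ for all $j$. Each row sums to one, so
$$
\sum_js_{jj}\le\min\{B+1,eN\}\le CT.
$$
In particular, $F:=\{i:s_{ii}>1/2\}$ has at most $CT$ elements.

For $i\notin F$, we have $-\log(1-s_{ii})\le2s_{ii}$. For $i\in F$ and any $j\ne i$, we use $1-s_{ii}\ge s_{ij}$ and $-\log s_{ii}\le2s_{ii}$. This gives
$$
-\varepsilon\log(1-s_{ii})\le2\varepsilon s_{ii}+a_{ij},\tag{14}
$$
where
$$
a_{ij}:=\varepsilon\log\frac{s_{ii}}{s_{ij}}=g(y_i)-g(y_j)+c(x_i,y_j)-c(x_i,y_i)\le2D.
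$$
The potential cancels in $a_{ij}+a_{ji}$. By Lemma C.4,
$$
a_{ij}+a_{ji}\le|\Phi(x_i,y_i)-\Phi(x_j,y_j)|^2.
$$

Scale the curve in (F4) to fill $[0,R_0]^p$. For each $i\in F$, choose a preimage $t_i$ of $\Phi(x_i,y_i)$. Sort these numbers and pair consecutive indices, leaving at most one unpaired. The gaps within pairs sum to at most one. Since $2/p\le1$, Hölder's inequality gives
$$
\sum_{\text{pairs }\{i,j\}}(a_{ij}+a_{ji})\le C\sum_{\text{pairs}}|t_i-t_j|^{2/p}\le CT^{1-2/p}.
$$
Apply (14) to each paired index with its partner, and to the unpaired index with any other index. The total is at most $C\varepsilon T+CT^{1-2/p}+2D$. The claim follows from $\varepsilon\le T^{-2/p}$ and $T\ge1$. ∎

*Proof of Theorem 4.2(i).* The pairs in Lemma C.3 are exchangeable. Lemma C.6 therefore gives, for every coupling $\gamma$,
$$
-\varepsilon\,\mathbb E\log(1-s_{00})\le\frac{CT^{1-2/p}}{B}=C\min\Big\{B^{-2/p},\frac{\varepsilon^{1-p/2}}B\Big\}.
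$$
Taking $\gamma=\pi_\varepsilon^\star$ proves the upper bound in (7). Taking $\gamma$ optimal for $\mathrm{OT}_0$ and using (13) proves the upper bound in (8). The lower bounds follow from Theorem 4.1. ∎

### C.3 Proof of Theorem 4.2(ii)

Write $\pi_x:=r_\varepsilon(x,\cdot)\,\nu$ for the conditional laws of $\pi^\star_\varepsilon$. We first show that most of them concentrate on small balls.

**Lemma C.7 (Concentration of Gibbs conditionals).** *Assume $\mu,\nu\le\Lambda\,\mathrm{vol}_{\mathcal M}$. For all $R\ge1$ and $h\in(0,1]$, there is a Borel set $G\subset K$ with $\mu(G)\ge1-C/R$ such that each $x\in G$ admits a ball $O_x$ with*
$$
\nu(O_x)\le C(Rh)^p,\qquad\pi_x(O_x^c)\le2e^{-Rh^2/\varepsilon}.
$$

*Proof.* Let $f:=f_\varepsilon^\star$. Fix a chart, a point $x\in U_1$ and a coordinate vector $\mathbf e_l$. By the definition of $f$ and (9),
$$
e^{(f(x)-f(x\pm h\mathbf e_l))/\varepsilon}
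=\int e^{(c(x,y)-c(x\pm h\mathbf e_l,y))/\varepsilon}d\pi_x(y)
\ge e^{-Lh^2/\varepsilon}\int e^{\mp h\xi_l(x,y)/\varepsilon}d\pi_x(y).
$$
Set $\Theta_l(x):=2f(x)-f(x+h\mathbf e_l)-f(x-h\mathbf e_l)+2Lh^2$. Multiplying the two inequalities and symmetrizing gives
$$
\iint\cosh\Big(\frac{h(\xi_l(x,y)-\xi_l(x,y'))}\varepsilon\Big)d\pi_x(y)\,d\pi_x(y')\le e^{\Theta_l(x)/\varepsilon}.\tag{15}
$$
In particular, $\Theta_l\ge0$.

On $\overline U_2$, the function $f$ inherits the uniform Lipschitz bound of the functions $c(\cdot,y)$. Hence $\phi(x):=f(x)-f(x-h\mathbf e_l)$ is bounded by $Ch$ on $U_1\cup(U_1+h\mathbf e_l)$. The symmetric difference of these two balls has volume at most $Ch$. Therefore
$$
\int_{U_1}\Theta_l\,dx=\int_{U_1}\phi\,dx-\int_{U_1+h\mathbf e_l}\phi\,dx+2Lh^2|U_1|\le Ch^2.
$$
For $x\in K$, let $\Theta(x):=\sum_l\Theta_l(x)$, computed in the first chart whose unit ball contains $x$. The density bound on $\mu$ gives $\int\Theta\,d\mu\le Ch^2$. Thus $G:=\{\Theta\le Rh^2\}$ has mass at least $1-C/R$.

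Put $\kappa:=1/(L\sqrt p)$. By (10), $\kappa\,d(y,y')\le\max_l|\xi_l(x,y)-\xi_l(x,y')|$. Then (15) gives
$$
\iint\cosh\Big(\frac{\kappa h\,d(y,y')}\varepsilon\Big)d\pi_x\,d\pi_x\le1+\sum_l\big(e^{\Theta_l(x)/\varepsilon}-1\big)\le e^{\Theta(x)/\varepsilon}.
$$
For $x\in G$, choose $y'\in K$ at which the integral over $y$ is at most $e^{Rh^2/\varepsilon}$. Let $O_x$ be the ball of radius $2Rh/\kappa$ around $y'$. Markov's inequality gives the bound on $\pi_x(O_x^c)$. The density bound on $\nu$ and compactness of $K$ give the bound on $\nu(O_x)$. ∎

*Proof of Theorem 4.2(ii).* Let $Z_x:=\frac1B\sum_jr_\varepsilon(x,Y_j)$ and $\omega(z):=z-1-\log z\ge0$. Since $\mathbb EZ_x=1$,
$$
V_B-\mathrm{OT}_\varepsilon\ge\mathcal J_B(g_\varepsilon^\star)-\mathrm{OT}_\varepsilon=\varepsilon\int\mathbb E\,\omega(Z_x)\,d\mu(x).\tag{16}
$$
Fix $R\ge5$ large enough that Lemma C.7 gives $\mu(G)\ge1/2$. Then $\nu(O_x)\le C_1h^p$, where $C_1\ge1$ depends only on $(\mathcal M,K,\Lambda)$. Put
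$$
h_B:=(4C_1B)^{-1/p},\qquad\varepsilon_0:=(4C_1)^{-2/p}.
$$

*Case 1: $\varepsilon\le h_B^2$.* Take $h=h_B$ and $x\in G$. With probability at least $3/4$, no candidate lies in $O_x$. By Markov's inequality, with probability at least $3/4$ the candidates outside $O_x$ contribute at most $8e^{-Rh^2/\varepsilon}$ to $Z_x$. When both events occur,
$$
\omega(Z_x)\ge Rh^2/\varepsilon-\log8-1\ge h^2/\varepsilon.
$$
Thus (16) is at least $h_B^2/4$, which has order $B^{-2/p}$.

*Case 2: $h_B^2<\varepsilon\le\varepsilon_0$.* Take $h=\sqrt\varepsilon$ and $x\in G$. Then $v:=\nu(O_x)\le1/4$ and $\pi_x(O_x)\ge3/4$. Let $W:=\#\{j:Y_j\in O_x\}-Bv$.

Reweighting $\nu^{\otimes B}$ by $Z_x$ replaces one uniformly chosen candidate by a sample from $\pi_x$. It follows that
$$
\mathbb E[(Z_x-1)W]=\pi_x(O_x)-v\ge\tfrac12,\qquad\mathbb EW^2\le Bv,\qquad\mathbb E[Z_xW^2]\le Bv+2.
$$
We have $(\sqrt z-1)^2\le\omega(z)$ and $(\sqrt z+1)^2\le2(z+1)$. The Cauchy–Schwarz inequality therefore gives
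$$
\tfrac14\le4(Bv+1)\,\mathbb E\,\omega(Z_x).
$$
Here $Bv\le C_1B\varepsilon^{p/2}$, and $1\le4C_1B\varepsilon^{p/2}$ because $\varepsilon>h_B^2$. Thus (16) is at least $C^{-1}\varepsilon^{1-p/2}/B$. ∎

### C.4 Proof of Theorem 4.3

*(i)* The first bound follows from (6) and (7).

For the second, let $g:=g_B^\star$ and define
$$
\overline w(x):=\int w_g(x,\cdot)\,d\nu,\qquad w^*(x):=\max_{y\in K}w_g(x,y),\qquad\theta(x):=\frac{w^*(x)}{w^*(x)+(B-1)\overline w(x)}.
$$
Jensen's inequality in (4) gives
$$
\psi_g(x,y)\ge\frac{B\,w_g(x,y)}{w_g(x,y)+(B-1)\overline w(x)}\ge(1-\theta(x))\frac{w_g(x,y)}{\overline w(x)}.\tag{17}
$$
Hence $\|\Gamma_g-\pi_B^\star\|_{\rm TV}\le\int\theta\,d\mu$.

Take $y^1,\dots,y^N$ from Lemma C.5, applied to $w_g$ on $K\times K$. For each $x$, some $k$ satisfies $w^*(x)\le e\,w_g(x,y^k)$. The first inequality in (17) then gives
$$
\theta(x)\le\frac eB\sum_{k=1}^N\psi_g(x,y^k).
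$$
Since $\rho_g(y^k)=1$ for every $k$, integration yields $\|\Gamma_g-\pi_B^\star\|_{\rm TV}\le eN/B\le C/\lambda$. For $\lambda\ge1$, combine this with the first bound and Pinsker's inequality. For $\lambda<1$, the claim is trivial.

*(ii)* We may assume $\lambda\le1$. Apply Lemma C.7 with $h=\sqrt\varepsilon$ and $R=\lambda^{-1/(p+1)}$. By (3), the conditional laws of $\pi[q]$ are dominated by $B\nu$. For almost every $x\in G$, testing on $O_x$ shows that the conditional law of $\pi[q]$ is at total variation distance at least
$$
1-2e^{-R}-CR^p\lambda\ge1-C/R
$$
from $\pi_x$. The distance between two plans with first marginal $\mu$ is the $\mu$-average of the distances between their conditional laws. Since $\mu(G)\ge1-C/R$, the claim follows. ∎

### C.5 Proof of Theorem 4.4

Both parts rest on one observation: when scores change, a choice can move only to a candidate whose score has increased by more. For $z\in\mathbb R^B$, let $\iota(z)$ be the smallest index of a largest coordinate.

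**Lemma C.8 (Monotonicity of choices).** *For $z,u\in\mathbb R^B$, we have $u_{\iota(z+u)}\ge u_{\iota(z)}$, with equality only if $\iota(z+u)=\iota(z)$. Moreover, the class of sets*
$$
S_{a,A}:=\{z:\iota(z+a)\in A\},\qquad a\in\mathbb R^B,\quad A\subset\{1,\dots,B\},
$$
*has VC dimension at most $6B$.*

*Proof.* Let $j:=\iota(z)$ and $j':=\iota(z+u)$. Adding $z_j\ge z_{j'}$ and $z_{j'}+u_{j'}\ge z_j+u_j$ gives $u_{j'}\ge u_j$. If equality holds, both indices maximize both vectors, and the tie-breaking rule gives $j=j'$.

Fix $v$ points $z^1,\dots,z^v$, and label $z^i$ by $\iota(z^i+a)$. Suppose that $a$ and $a'$ use each label the same number of times. With $u:=a'-a$,
$$
\sum_iu_{\iota(z^i+a')}=\sum_iu_{\iota(z^i+a)}.
$$
By the first assertion, equality holds term by term and the labelings agree. A labeling is therefore determined by its counts, so there are at most $\binom{v+B-1}{B-1}\le(e(1+v/B))^B$ labelings.

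There are $2^B$ choices of $A$. Shattering thus requires $2^{v/B}\le2e(1+v/B)$, which fails when $v\ge6B$. ∎

*Proof of Theorem 4.4(i).* Let $u:=g'-g$ and $\Delta:=\|\nu_g-\nu_{g'}\|_{\rm TV}$. By (F2), we can generate the two selected indices $J,J'$ from the same source point, candidates and Gumbel variables. By Lemma C.8, $J\ne J'$ implies $u(Y_{J'})>u(Y_J)$.

Let $\phi(y):=\nu\{u\le u(y)\}\in[0,1]$. Then $\phi(Y_{J'})-\phi(Y_J)\ge0$, and its mean is $\int\phi\,d(\nu_{g'}-\nu_g)\le\Delta$. For $\eta>0$, define
$$
A(y):=\{y':u(y')>u(y),\ \phi(y')\le\phi(y)+\eta\}.
$$
Since $\phi$ is the distribution function of $u$ evaluated at $u$, we have $\nu\{\phi\le t\}\le t$ for all $t\ge0$. The set $\{\phi\le\phi(y)+\eta\}$ contains the disjoint sets $A(y)$ and $\{u\le u(y)\}$. The latter has mass $\phi(y)$, so $\nu(A(y))\le\eta$.

By Markov's inequality and a union bound,
$$
\mathbb P(J\ne J')\le\frac\Delta\eta+\sum_{k=1}^B\mathbb P\big(J\ne k,\ Y_k\in A(Y_J)\big).
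$$
Let $J_k$ be the index selected under $g$ after candidate $k$ is removed. On $\{J\ne k\}$ we have $J=J_k$, and $Y_{J_k}$ is independent of $Y_k$. Each summand is therefore at most $\eta$. Hence
$$
\|\pi_g-\pi_{g'}\|_{\rm TV}\le\mathbb P(J\ne J')\le\inf_{\eta>0}\Big(\frac\Delta\eta+B\eta\Big)=2\sqrt{B\Delta}.\qquad∎
$$

*Proof of Theorem 4.4(ii).* For $\mathbf y\in K^B$, set
$$
H_{a,A,\mathbf y}(x):=\frac{\sum_{j\in A}e^{(a_j-c(x,y_j))/\varepsilon}}{\sum_{j=1}^Be^{(a_j-c(x,y_j))/\varepsilon}},\qquad
\Delta_n:=\int\sup_{a,A}\Big|\int H_{a,A,\mathbf y}\,d(\mu-\mu_n)\Big|\,d\nu^{\otimes B}(\mathbf y).
$$
By continuity, the supremum may be restricted to rational $a$, so $\Delta_n$ is measurable. Given a potential $g$ and a Borel set $E$, choose $a_j=g(y_j)$ and $A=\{j:y_j\in E\}$ for each $\mathbf y$. This shows that $|\nu_g(E)-\widehat\nu_g(E)|\le\Delta_n$.

Fix $\mathbf y$. Attach independent Gumbel vectors to the source samples $X_i$, and put
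$$
Z^i:=(-c(X_i,y_j)+\varepsilon G_{ij})_{j\le B}.
$$
These vectors are independent and identically distributed. By (F2), $H_{a,A,\mathbf y}(X_i)=\mathbb P(Z^i\in S_{a,A}\mid X_i)$. Conditional Jensen's inequality, Lemma C.8 and (F3) bound the expected supremum by $C_0\sqrt{B/n}$. Integrate over $\mathbf y$. ∎

*Proof of Theorem 4.4(iii).* Theorem 4.1, applied to $(\mu_n,\nu)$, gives $\widehat\nu_{\widehat g}=\nu$ and allows us to assume that $\widehat g$ has oscillation at most $D$. Part (ii) gives the marginal bound. By (11),
$$
\mathcal C(s^{\widehat g})=\mathcal J_B(\widehat g)+\int\widehat g\,d(\nu_{\widehat g}-\nu)\le V_B+D\Delta_n.
$$
Part (i), applied to $\widehat g$ and $g_B^\star$, gives the last bound. ∎

### C.6 Proof of Theorem 4.5

Norms and inner products in this subsection are those of $L^2(\nu)$. For a random function $u$, write $\|u\|_{\mathbb E}:=(\mathbb E\|u\|^2)^{1/2}$.

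The functional $\mathcal J_B$ is concave because log-sum-exp is convex. Differentiating under the expectation gives $\nabla\mathcal J_B(g)=1-\rho_g$. The softmax map is $1$-Lipschitz in the Euclidean norm, so
$$
|\langle\rho_g-\rho_{g'},u\rangle|=\Big|\mathbb E\sum_j(s_j^g-s_j^{g'})u(Y_j)\Big|\le\frac B\varepsilon\|g-g'\|\,\|u\|.
$$
Thus the gradient is $(B/\varepsilon)$-Lipschitz. Using (F5) with $F=\mathcal J_B$, define
$$
h_i:=\operatorname{prox}_{\eta_i}(z_i),\qquad v_i:=\nabla\mathcal J_B(h_i)=\frac{h_i-z_i}{\eta_i}.
$$

**Lemma C.9 (One stage).** *The last iterate of stage $i$ satisfies $\|g_{m+1}-h_i\|_{\mathbb E}\le\sqrt2\,\eta_i\delta$.*

*Proof.* Since $h_i=z_i+\eta_i(1-\rho_{h_i})$, the update can be written as
$$
t(g_{t+1}-h_i)=(t-1)(g_t-h_i)+\eta_i(\rho_{h_i}-\widehat\rho_{g_t}).
$$
Given the past, $\widehat\rho_{g_t}$ has mean $\rho_{g_t}$. By concavity, $\langle g_t-h_i,\rho_{h_i}-\rho_{g_t}\rangle\le0$. Both $\rho_{h_i}$ and $\widehat\rho_{g_t}$ take values in $[0,B]$ and have expected integral one. Hence $\mathbb E\|\rho_{h_i}-\widehat\rho_{g_t}\|^2\le2B$, and
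$$
t^2\|g_{t+1}-h_i\|_{\mathbb E}^2\le(t-1)^2\|g_t-h_i\|^2_{\mathbb E}+2B\eta_i^2.
$$
Sum over $t=1,\dots,m$. ∎

*Proof of Theorem 4.5.* The proximal maps fix $g_B^\star$, and $\|g_B^\star\|\le D$. Since $z_0=0$ and $\eta_0=D/\delta$, (F5) gives $\|v_0\|\le\delta$.

Because $\eta_{i+1}=\eta_i/2$, we have $h_i=\operatorname{prox}_{\eta_{i+1}}((z_i+h_i)/2)$. The actual center $z_{i+1}$ differs from $(z_i+h_i)/2$ by $(g_{m+1}-h_i)/2$. By (F5) and Lemma C.9,
$$
\|v_{i+1}-v_i\|_{\mathbb E}\le\frac{\|g_{m+1}-h_i\|_{\mathbb E}}{\eta_i}\le\sqrt2\,\delta.
$$
Thus $\|v_i\|_{\mathbb E}\le(1+\sqrt2\,i)\delta$. The choice of $\ell$ ensures $\eta_\ell\le\varepsilon/B$, so
$$
\|\nabla\mathcal J_B(z_\ell)\|\le\|v_\ell\|+\frac B\varepsilon\|z_\ell-h_\ell\|\le2\|v_\ell\|.
$$
This proves $\|1-\rho_{\widehat g}\|_{\mathbb E}\le5\ell\delta$.

Next, $z_{i+1}-z_i=\frac12(\eta_iv_i+g_{m+1}-h_i)$. Summing over the stages gives
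$$
\|\widehat g\|_{\mathbb E}\le\frac D2\sum_{i\ge0}2^{-i}\big(1+\sqrt2(i+1)\big)\le4D.
$$
By (11), $\mathcal C(s^{\widehat g})-V_B\le\|\widehat g\|\,\|1-\rho_{\widehat g}\|$. The cost bound follows from the Cauchy–Schwarz inequality.

For the plan, Theorem 4.4(i) and $\|\nu_{\widehat g}-\nu\|_{\rm TV}\le\frac12\|1-\rho_{\widehat g}\|$ give
$$
\mathbb E\|\pi_{\widehat g}-\pi_B^\star\|_{\rm TV}^2\le10B\ell\delta.
$$
Alternatively, concavity gives
$$
\mathbb E[V_B-\mathcal J_B(\widehat g)]\le\mathbb E\langle g_B^\star-\widehat g,1-\rho_{\widehat g}\rangle\le25D\ell\delta.
$$
Then (6) and Pinsker's inequality bound the same squared distance by $13(D/\varepsilon)\ell\delta$. The operation count was established in Appendix B. ∎

### C.7 Proof of Proposition 5.1

On $K$, the cost is $c(x,y)=D\,\mathbf 1_{x\ne y}$. Let $\alpha:=10^{-3}\sqrt{k/n}$, and split $K$ into $k/2$ pairs. For $\theta\in\{-1,1\}^{k/2}$, let $\mu_\theta$ give masses $(1\pm\theta_i\alpha)/k$ to the two points of pair $i$.

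Consider a rule that selects a candidate equal to $X$ whenever one exists. It fails with probability $(1-1/k)^B\le e^{-10}$. Its output law is within $e^{-10}+\alpha/2$ of $\nu$ in total variation. Applying (11) with $g=g_B^\star$ gives, for every $\theta$,
$$
V_B\le De^{-10}+\varepsilon\log B+D(e^{-10}+\alpha/2)\le D/64.
$$

Draw $\theta$ uniformly, and let $\kappa:=\sum_x\mu_\theta(x)(1-Q(x,x))$ be the cost of $Q$ divided by $D$. If $\mathbb E\kappa\ge1/32$, the cost term in the statement has average at least $1/64$, which suffices because $n\ge B$. Assume therefore that $\mathbb E\kappa<1/32$.

Let $\theta'$ be a conditionally independent draw from the posterior of $\theta$ given the data and $Q$. Then $(\theta',Q)$ has the same law as $(\theta,Q)$. Changing one sign changes the law of the data by at most $8n\alpha^2/k$ in relative entropy, hence by at most $1/2$ in total variation. Every estimator of $\theta_i$ thus errs with probability at least $1/4$. This applies to $\theta_i'$.

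The signed measure $\zeta:=\mu_\theta-\mu_{\theta'}$ therefore satisfies $\mathbb E\|\zeta\|_1\ge\alpha/2$. Also $|\zeta(x)|\le4\alpha\mu_\theta(x)$, so
$$
\|\zeta Q\|_1\ge\|\zeta\|_1-2\sum_x|\zeta(x)|(1-Q(x,x))\ge\|\zeta\|_1-8\alpha\kappa.
$$
Taking expectations and using the triangle inequality,
$$
\alpha/4\le\mathbb E\|\zeta Q\|_1\le4\,\mathbb E\|\mu_\theta Q-\nu\|_{\rm TV}.
$$
Since $k\ge B/20$, the average risk is at least $C_0^{-1}\sqrt{B/n}$. The same bound holds for some $\theta$. ∎

### C.8 Proof of Proposition 5.2

We first prove a comparison that holds for any pair of marginals.

**Lemma C.10 (Comparison across regularizations).** *For $\tau\ge\varepsilon$ and $M>0$, let $\beta:=\pi_\tau^\star\{r_\tau>M\}+M/B$. Then*
$$
\mathrm{KL}(\pi_B^\star\,\|\,\pi_\tau^\star)\le\Big(1-\frac\varepsilon\tau\Big)\big(\log B-I(\pi_\tau^\star)\big)+\Big(2+\frac{4D}\tau\Big)\beta.
$$

*Proof.* Use Lemma C.3 with $\gamma=\pi_\tau^\star$. Removing one competitor increases a softmax weight, so
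$$
\mathbb E[s_{00}\mid X_0,Y_0]\le\psi_{g_B^\star}(X_0,Y_0)/B.
$$
Split according to whether $r_\tau(X_0,Y_0)>M$. Since $\psi_{g_B^\star}$ is a probability density, this gives $\mathbb Es_{00}\le\beta$.

The elementary bounds leading to (14) hold for every $\varepsilon>0$. They give
$$
-\varepsilon\log(1-s_{00})\le2\varepsilon s_{00}+2D\,\mathbf 1_{s_{00}>1/2}\le(2\varepsilon+4D)s_{00}.
$$
Therefore
$$
V_B\le\mathrm{OT}_\tau-(\tau-\varepsilon)I(\pi_\tau^\star)+(2\varepsilon+4D)\beta.
$$
On the other hand, (1) at regularization $\tau$, together with (3) and (13), gives
$$
\tau\,\mathrm{KL}(\pi_B^\star\,\|\,\pi_\tau^\star)\le V_B+(\tau-\varepsilon)\log B-\mathrm{OT}_\tau.
$$
Combine the two inequalities and divide by $\tau$. ∎

*Proof of Proposition 5.2.* The product cost is the sum of the factor costs. It is at most $kD$, and its entropic coupling at regularization $\tau$ is $(\pi_\tau^\star)^{\otimes k}$. Under this coupling, the log-density is a sum of $k$ bounded independent variables with mean $I(\pi_\tau^\star)$.

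Apply Lemma C.10 on $\mathcal M^k$ with $M=\exp(kI(\pi_\tau^\star)+k^{2/3})$. Hoeffding's inequality gives $\beta\le e^{-ak^{1/3}}+e^{-k^{2/3}}$ for some $a>0$ independent of $k$ and $\varepsilon$. Hence, uniformly in $\varepsilon\le\tau$,
$$
\mathrm{KL}\big(\pi_B^\star\,\|\,(\pi_\tau^\star)^{\otimes k}\big)\le2k^{2/3}+O(1).
$$
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the factor marginals. By the uniqueness in Theorem 4.1, $\pi_B^\star$ is invariant under permutations of the factors, so each factor marginal equals $\pi^{(1)}$. Dividing by $k$ completes the proof. ∎
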